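# Surrounded but Hidden: Limits of Outlier Mining for Ball-shaped Out-of-distribution Detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of ATOM (Chen, Li, Wu, Liang and Jha) argues that auxiliary outliers lower the number of in-distribution examples needed for robust Gaussian out-of-distribution detection from $d/\gamma^2$ to $d/\gamma^4$, where $d$ is the dimension and $\gamma$ the margin. Its detector is a ball, and it asks for $\exp(C\gamma^4)$ outliers. The argument rests on two properties of the outliers: they leave a ball empty, and they give Gaussian-tail mass to the caps of its boundary. We study all outlier distributions with these properties, a larger class than ATOM's density assumption allows. For a small fixed cap constant and $\gamma$ above a constant, we show that $d/\gamma^4$ is a threshold. With $n\ge Cd/\gamma^4$ in-distribution examples, $O(d)$ outliers suffice. With $n\le cd/\gamma^4$ and $n\le d^{1-\theta}$ for a fixed $\theta>0$, the optimal number of outliers for learning a ball is $\exp(\Theta(\sqrt{d/n}))$, whatever the mining rule or training objective. In contrast, an ellipsoidal detector can be learned from one in-distribution example and $O(d)$ outliers.

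## 1 Introduction

Auxiliary outliers are a standard resource for training out-of-distribution (OOD) detectors [2]. Chen et al. [1] proposed ATOM, which mines outliers near the decision boundary and trains on them adversarially. They supported it with a Gaussian model in which the detector is a ball that must reject every sufficiently distant input. Their Proposition 1 states that about $d/\gamma^4$ in-distribution examples and $\exp(C\gamma^4)\log d$ outliers suffice.

In their proof, $d/\gamma^4$ comes from a radius estimate and a choice of search region, so one might expect better mining to reduce it. The proof uses the informative outliers through two properties: none lies inside a certain sphere, and the caps of that sphere have enough mass. We call such an outlier distribution *surrounding*, and ask what the best learner can do with it.

Our **key contributions** follow. They hold for surrounding outliers with a small fixed cap constant, and for $\gamma$ above a constant.

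- **An exponential lower bound.** If $n\le cd/\gamma^4$, every learner that outputs a ball needs $\exp(\Omega(\sqrt{d/n}/\log^2d))$ outliers. The logarithmic loss disappears when $n\le d^{1-\theta}$. This holds even if all outliers lie within $1/\sqrt n$ of the informative sphere.
- **Matching upper bounds.** A closed-form rule learns a ball from $n\ge Cd/\gamma^4$ examples and $O(d)$ outliers. For any $n\ge1$, $O(d)\cdot\exp(O(\sqrt{d/n}))$ outliers suffice.
- **A separation between balls and ellipsoids.** An ellipsoidal detector needs one in-distribution example and $O(d)$ outliers. The in-distribution is spherical and a good ball exists, yet insisting on a ball can cost exponentially more data.

The lower bound comes from a geometric example. It is a single distribution with exponentially many well-separated empty balls, each touched on every hemisphere by a constant fraction of the mass.

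## 2 Preliminaries

**Data model.** We use the model of [1], scaled to unit variance. The in-distribution is $P=\mathcal N(\mu,I_d)$ with $\mu$ unknown. Fix a margin $1\le\gamma\le\sqrt d$, an attack budget $0\le\epsilon\le\gamma/\sqrt d$, and $\epsilon_\tau\in[0,1)$. The bound on $\epsilon$ follows from the hypotheses of [1, Proposition 1]. The test OOD family is
$$\mathcal Q=\{Q:\ Q(\|x-\mu\|\le\tau)\le\epsilon_\tau\},\qquad \tau=\sqrt d+\gamma+\epsilon\sqrt d .$$
Unmarked norms are Euclidean, and $B(u,r)$ is the closed ball with center $u$ and radius $r$.

**Metrics.** We identify a detector with the set $G$ that it accepts. Its error rates are
$$\mathrm{FNR}(G)=P(x\notin G),\qquad \mathrm{FPR}(G)=\sup_{Q\in\mathcal Q}Q\big(x+\delta\in G\text{ for some }\|\delta\|_\infty\le\epsilon\big).$$

**Auxiliary outliers.** Let $R=\sigma_o\sqrt d$, where $1\le\sigma_o\le K$ for a constant $K$. For a unit vector $v$, the cap of depth $h$ is
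$$\mathrm{Cap}_\mu(v,h)=\{x:\ \|x-\mu\|=R,\ \langle x-\mu,v\rangle\ge h\}.$$

**Definition 1.** A distribution $D$ is *$\beta$-surrounding* for $\mu$ if

- **(S1)** $D(\|x-\mu\|<R)=0$;
- **(S2)** $D(\mathrm{Cap}_\mu(v,h))\ge\beta e^{-h^2/\sigma_o^2}$ for every unit $v$ and $0\le h\le R/4$.

A learner receives $n$ examples from $P$ and $n'$ outliers $\tilde x_i$ from $D$, all independent. It knows $\gamma,\epsilon,\sigma_o,\beta$, may be randomized, and has unlimited computation.

**Remark.** Chen et al. assume that a $\nu$ fraction of the auxiliary data lies on the sphere, with density at least $\eta$ times the uniform density. By Lemma 4 below, this implies (S2) with $\beta=c_0\nu\eta$. Their proof [1, Appendix A.2] uses the density assumption only to get a cap bound of this type. Their mining step approximately restores (S1).

Definition 1 is weaker than the density assumption, and **we do not claim the lower bound for their narrower model**. For instance, if all outliers lie on the sphere, then $d+1$ affinely independent ones determine $\mu$.

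## 3 Method

### 3.1 Hiding the Center

**Construction overview: a conceptual example.** Place candidate centers in a subspace $V$. Pick $w\in V$, and add a random vector orthogonal to $V$ whose length makes the distance to the nearest candidate exactly $R$. The result lies inside none of the candidates' open balls. It lies on the sphere of every candidate that is tied for nearest to $w$.

We therefore want very large ties. If the candidates are the vertices of a cube, a coordinate vector $w$ ties half of them. But a vertex is then not surrounded on the sides facing its neighbors. We remove those directions by keeping only the words of a code whose differences span an almost Euclidean subspace of $\ell_1$.

One distribution then supplies all caps up to some depth $h_0$, for all candidates at once. The deeper caps are supplied by a component of mass $e^{-\Omega(h_0^2)}$. Only this component depends on the true center, so the outliers reveal nothing until it is sampled.

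### 3.2 Learning from the Outlier Covariance

All our upper bounds use the following procedure.

> **Algorithm 1** (parameter $t>0$).
> 1. Let $\bar x$ be the mean of the in-distribution examples.
> 2. Mine the set $S=\{i:\|\tilde x_i-\bar x\|\le3R\}$, and let $m$ be the mean of the mined outliers.
> 3. Compute $\Sigma=\frac1{n'}\sum_{i\in S}(\tilde x_i-m)(\tilde x_i-m)^\top$.
> 4. Return $\Gamma=\Sigma/t$ and $u=(I+\Gamma)^{-1}(m+\Gamma\bar x)$.

Outliers that surround $\mu$ locate it in every direction where their variance is small. Since $\operatorname{tr}\Sigma=O(d)$, few other directions remain, and the in-distribution examples handle those.

## 4 Theoretical Analysis

**Results overview.** Fix $K$, $\theta\in(0,1)$ and $\beta\le\beta_0$, where $\beta_0$ is the absolute constant in Proposition 2. Let $d$ and $\gamma$ be sufficiently large. The table gives the number of $\beta$-surrounding outliers needed to reach $\mathrm{FNR}\le5\%$ and $\mathrm{FPR}\le\epsilon_\tau$ with probability $0.9$. The proofs are in the Supplementary Material.

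| Detector | In-distribution examples | Outliers |
|---|---|---|
| Ball | $n\ge Cd/\gamma^4$ | $O(d)$ |
| Ball | $1\le n\le\min\{cd/\gamma^4,\ d^{1-\theta}\}$ | $\exp(\Theta(\sqrt{d/n}))$ |
| Ellipsoid | $n\ge1$ | $O(d)$ |

### 4.1 Limits of Learning with Outlier Mining

**Proposition 2 (Lower bound for balls).** *There are absolute constants $\beta_0,c_1>0$ with the following property. Fix $K\ge1$ and $\theta\in(0,1)$, let $d$ be sufficiently large, and let $1\le n\le c_1d/\gamma^4$. Suppose that one of the following holds, where $c_K,c_{K,\theta}>0$ depend only on their subscripts:*

*(i) $n'\le\exp(c_K\sqrt{d/n}/\log^2d)$;*

*(ii) $n\le d^{1-\theta}$ and $n'\le\exp(c_{K,\theta}\sqrt{d/n})$.*

*Then for every learner that outputs a ball $G$, there are $\mu$ and a $\beta_0$-surrounding $D$ such that, with probability at least $4/5$,*
$$\mathrm{FNR}(G)>1/2\qquad\text{or}\qquad\mathrm{FPR}(G)=1 .$$
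*Moreover, $D$ is supported on the shell $R\le\|x-\mu\|\le R+1/\sqrt n$.*

The learner sees all $n'$ outliers. The bound therefore applies to the size of the pool before mining, for every mining rule. It holds even when $\epsilon=0$.

### 4.2 Learning with Surrounding Outliers

**Proposition 3 (Upper bounds).** *For every $\beta\in(0,1)$ and $K\ge1$ there are $C,c>0$ with the following property. Let $C\le\gamma\le\sqrt d$, let $n\ge1$, and let $D$ be $\beta$-surrounding. In each case below, a learner outputs with probability at least $0.9$ a detector $G$ with*
$$\mathrm{FNR}(G)\le e^{-c\gamma^2},\qquad\mathrm{FPR}(G)\le\epsilon_\tau .$$

*(a) $n\ge Cd/\gamma^4$ and $n'\ge Cd$, with $G$ a ball.*

*(b) $n'\ge Cd\exp(C\sqrt{d/n})$, with $G$ a ball.*

*(c) $n'\ge Cd$, with $G$ an ellipsoid.*

*The learners in (a) and (c) run in polynomial time. They need (S2) only at $h=0$, and they do not need (S1).*

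In particular, (a) and (c) apply to the contaminated mixture of [1] when $\nu$ and $\eta$ are constants.

Consider the example $\gamma=d^{1/8}$ of [1]. At $n=C\sqrt d$, part (a) reduces the number of outliers from $\exp(O(\sqrt d))$ to $O(d)$. For $\beta_0$-surrounding outliers, lowering $n$ by a constant factor to $c\sqrt d$ raises the optimal number for balls to $\exp(\Theta(d^{1/4}))$. At $n=1$ it is $\exp(\Theta(\sqrt d))$, while an ellipsoid still needs only $O(d)$.

**Remark.** Suppose we assume (S1), but assume (S2) only for hemispheres ($h=0$). The proof of Proposition 2 then shows that *no* number of outliers lets a ball learner succeed with $n\le c_1d/\gamma^4$. Part (a) matches this up to a constant factor.

## 5 Related Work

**Theory of auxiliary outliers.** The closest work is [1]. POEM [3] and DivOE [4] give sufficient conditions under which boundary outliers help. RODEO [5] and Yao et al. [6] analyze the value of diverse outliers, and Du et al. [7] give guarantees for unlabeled mixed data. Impossibility results for OOD detection from in-distribution data alone appear in [8, 9]. We know of no earlier lower bound on the trade-off between in-distribution examples and surrounding outliers.

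**Proper and improper learning.** Separations are known for adversarially robust classification [10] and positive-only learning [11]. Gao et al. [12] separate balls from ellipsoids for small-volume confidence sets. Their separation is computational, whereas ours is statistical. Our ellipsoid uses the same observation as theirs: a trace bound leaves few high-variance directions, and these can be treated separately.

**Learning from untrusted data.** Combining a small trusted sample with a large pool is the semi-verified model of [13]. If the pool's density dominates a constant multiple of the target Gaussian, the number of well-separated candidate means is independent of the dimension [14, 15]. Our example shows that cap conditions can leave $2^{\Omega(\sqrt{nd})}$ candidates. Algorithm 1 is classical linear shrinkage over an ellipsoid [16], and its squared error has the $n^{-1/2}$ decay familiar from convex aggregation [17].

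**Codes and Euclidean sections.** We use known results on expander kernels [18, 19] and almost Euclidean sections [20–22], together with product-type codes [23]. Intersecting kernels to combine spreading properties is an idea from [24]. Our probes are analogous to the local inequalities of linear-programming decoding [25].

## 6 Conclusion

For surrounding outliers and ball detectors, the rate $d/\gamma^4$ in the analysis of ATOM is a threshold. Linearly many outliers suffice above it. Below it, for $n\le d^{1-\theta}$, the optimal number is $\exp(\Theta(\sqrt{d/n}))$. Mining cannot avoid this cost, but letting the outliers shape the detector does. When $d/n=d^{o(1)}$, our bounds leave a factor $\log^2d$ in the exponent and a prefactor $d$ unresolved.

# Supplementary Material

## A The Lower Bound

### A.1 Caps and Balls

**Lemma 4.** *Let $\Theta$ be uniform on the unit sphere of $\mathbb R^p$, with $p\ge144$. For $0\le a\le1/3$, we have $\Pr[\Theta_1\ge a]\ge c_0e^{-3pa^2/4}$, where $c_0=e^{-3}/4$.*

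*Proof.* The density of $\Theta_1$ is at least $\frac{\sqrt p}4(1-x^2)^{(p-3)/2}$. On $[0,1/2]$ this is at least $\frac{\sqrt p}4e^{-0.6px^2}$. Integrate over $[a,a+p^{-1/2}]$ and use $0.6(y+1)^2\le0.75y^2+3$. ∎

**Lemma 5.** *Let $d\ge3$. If $G=B(u,r)$ has $\mathrm{FNR}(G)\le1/2$ and $\mathrm{FPR}(G)<1$, then $\|u-\mu\|\le3\gamma$.*

*Proof.* Every point mass outside $B(\mu,\tau)$ belongs to $\mathcal Q$. Hence $G\subseteq B(\mu,\tau)$, which gives $\|u-\mu\|+r\le\sqrt d+2\gamma$.

Among balls of radius $r$, the one centered at $\mu$ has the largest $P$-measure. So $r^2$ is at least the median of $\chi_d^2$. A median lies within one standard deviation of the mean, so $r^2\ge d-\sqrt{2d}\ge(\sqrt d-1)^2$. Thus $\|u-\mu\|\le2\gamma+1\le3\gamma$. ∎

### A.2 A Large Code with an Almost Euclidean Span

We use two published facts. In both, $C_0$ is an absolute constant and $1\le\ell\le N/4$.

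- **(F1)** [18; 19, Chapter 13]. There is a $0/1$ matrix with $N$ columns, at most $C_0\ell\log(eN/\ell)$ rows and at most $C_0\log(eN/\ell)$ ones per column, whose kernel vectors satisfy $\|v_J\|_1\le\|v\|_1/8$ for all $|J|\le\ell$. It is the adjacency matrix of a lossless expander.
- **(F2)** [20–22]. There is an $\ell\times N$ matrix with entries $\pm1$ whose kernel vectors satisfy $\|v\|\le C_0\sqrt{\log(eN/\ell)/\ell}\,\|v\|_1$.

When $N=L^k$, we index coordinates by the grid $[L]^k$. A *line* is a set of $L$ indices obtained by varying one of the $k$ digits. There are $kN/L$ lines.

**Lemma 6.** *There is an absolute $\alpha\in(0,1)$ such that, for every integer $k\ge1$, there is $\lambda\in(0,1/2)$ with the following property. For all large $L$ and $N=L^k$, there are a subspace $V\subseteq\mathbb R^N$ and a code $\mathcal C\subseteq\{\pm1\}^N$ with $|\mathcal C|\ge2^{N/2}$ such that:*

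- **(C1)** *differences of codewords lie in $V$;*
- **(C2)** *$\|v_J\|_1\le\|v\|_1/8$ for all $v\in V$ and $|J|\le\alpha N$;*
- **(C3)** *$\|v\|_1\ge\sqrt N\|v\|/\log N$ for all $v\in V$;*
- **(C4)** *on each line, two codewords either agree or differ in more than $\lambda L$ places.*

*Proof.* We give each $\omega\in\{\pm1\}^N$ three labels, each with at most $2^{N/6}$ possible values.

The first label is $A_1\omega$, where $A_1$ comes from (F1) with $\ell=\lceil\alpha N\rceil$. Pad $A_1$ with zero rows so that it has $p=\lceil C_0\ell\log(eN/\ell)\rceil$ rows. The average number of ones per row is then at most $1/\alpha$. A row with $j$ ones yields $j+1$ values. By the AM–GM inequality, the number of labels is at most
$$(1+1/\alpha)^p=\exp\big(O(\alpha\log^2(1/\alpha))N\big)\le2^{N/6}$$
for a small absolute $\alpha$.

The second label is $A_2\omega$, where $A_2$ comes from (F2) with $\ell=\lfloor N/(6\log_2(N+1))\rfloor$. It has at most $(N+1)^\ell\le2^{N/6}$ values. On $\ker A_2$ we have $\sqrt N\|v\|\le O(\sqrt{\log N\log\log N})\|v\|_1$, which implies (C3) for large $N$.

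For the third label, choose $\lambda$ with binary entropy $H(\lambda)\le1/(6k)$. Greedily color $\{\pm1\}^L$ so that distinct words within Hamming distance $\lambda L$ get different colors. This needs at most $2^{H(\lambda)L}$ colors. The label lists the color of $\omega$ on each of the $kN/L$ lines, so it has at most $2^{N/6}$ values.

By pigeonhole, some set $\mathcal C$ of at least $2^{N/2}$ words shares all three labels. Take $V=\ker A_1\cap\ker A_2$. ∎

### A.3 Probes that Surround Every Codeword

Say that $f\in\mathbb R^N$ *supports* $\omega\in\mathcal C$ if $\omega$ maximizes $\langle f,\cdot\rangle$ over $\mathcal C$. Let $\Lambda$ be the distribution that draws each of the following types of *probe* with probability $1/3$.

- **Type 0:** $f=0$.
- **Type 1:** $f=\pm16e_i$, with a uniform sign and index.
- **Type 2:** choose a line $T$, an index $j\in T$ and $\pi\in\{\pm1\}^T$ uniformly. Set $f_i=\pi_i(1/L-\lambda\mathbb I[i=j])$ for $i\in T$, and $f_i=0$ elsewhere.

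Every probe has $\|f\|_1\le16$ and probability at least $2^{-L}/(3kN)$.

**Lemma 7.** *Fix $\omega\in\mathcal C$ and a unit vector $v\in V$. Put $\mathrm{sc}(f)=\sqrt N\langle f-\omega/N,v\rangle$ and $\kappa=\lambda^k/6$. Then*
$$\Lambda\{f\text{ supports }\omega,\ \mathrm{sc}(f)\ge1/(2\log N)\}\ge\alpha/6,\tag{1}$$
$$\Lambda\{f\text{ supports }\omega,\ \mathrm{sc}(f)\ge\kappa\}\ge2^{-L}/(3kN).\tag{2}$$

*Proof.* Let $Y_i=\sqrt N\omega_iv_i$. Write $\bar Y$ for the average of $Y$ over all indices, and $\bar Y_T$ for its average over a line $T$. The average of $Y_i^2$ is $1$, and $\mathrm{sc}(f)=\sum_i\omega_if_iY_i-\bar Y$. The following probes support $\omega$.

| Probe | Score |
|---|---|
| $0$ | $-\bar Y$ |
| $16\omega_ie_i$ | $16Y_i-\bar Y$ |
| type 2 with $\pi=\omega_T$ | $\bar Y_T-\lambda Y_j-\bar Y$ |

Support is immediate for the first two rows. For the third, let $J\subseteq T$ be the set where another codeword $\omega'$ differs from $\omega$ on $T$. Then
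$$\langle f,\omega-\omega'\rangle=2\big(|J|/L-\lambda\mathbb I[j\in J]\big)\ge0$$
by (C4).

*Proof of (1).* Let $M$ be the average of $|Y_i|$. By (C3), $M\ge1/\log N$. If $\bar Y\le-M/2$, the zero probe proves (1).

Otherwise, the average of $\max(Y_i,0)$ is $(M+\bar Y)/2>M/4$. Let $J=\{i:Y_i\ge M/8\}$. If $|J|\le\alpha N$, then (C2) bounds this same average by $M/8+M/8$, a contradiction. So $|J|>\alpha N$. The probes $16\omega_ie_i$ with $i\in J$ have score at least $2M-M=M$, and their total probability is at least $\alpha/6$.

*Proof of (2).* It suffices to find one probe in the table with score at least $\kappa$. Suppose there is none.

The first row gives $\bar Y>-\kappa$. Averaging the second row over $i$ gives $\bar Y<\kappa/15$, and then the second row gives $Y_i<\kappa$ for every $i$.

Let $\mathsf E_l$ be the operator that averages over the $l$-th digit. The third row gives $\mathsf E_lY\le\lambda Y+2\kappa$ pointwise, for each $l$. These operators preserve pointwise inequalities, and their product averages over the whole grid. Hence
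$$\bar Y=\mathsf E_k\cdots\mathsf E_1Y\le\lambda^kY+2\kappa(1+\lambda+\dots+\lambda^{k-1})\le\lambda^kY+4\kappa .$$
So $Y_i>-5\kappa/\lambda^k=-5/6$ for every $i$. Thus $|Y_i|<1$ for all $i$, although the average of $Y_i^2$ is $1$. This is a contradiction. ∎

### A.4 Proof of Proposition 2

**Parameters.** Take $c_1=(\alpha/5760)^2$, so that $n\le d$. Let $k=1$ in case (i) and $k=\lceil4/\theta\rceil$ in case (ii). Set
$$L=\big\lfloor(\sqrt{nd}/16)^{1/k}\big\rfloor,\qquad N=L^k,\qquad s^2=\frac N{20n}.$$
For large $d$ we have $\sqrt{nd}/32\le N\le\sqrt{nd}/16\le d/16$. Therefore
$$\frac{\sqrt{d/n}}{640}\le s^2\le\frac{\sqrt{d/n}}{320},\qquad s^2N\le\frac d{5120}.\tag{3}$$
Let $h_0=s/(2\log N)$ in case (i) and $h_0=\kappa s$ in case (ii). Put
$$\zeta=\tfrac1{10}\exp\big(-h_0^2/(4\sigma_o^2)\big).$$
Choose $c_K=1/(10240K^2)$ and $c_{K,\theta}=\kappa^2/(2560K^2)$. By (3), the hypothesis on $n'$ gives $n'\zeta\le1/10$.

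**The candidate centers.** Take $V$ and $\mathcal C$ from Lemma 6, and view $\mathbb R^N$ as a subspace of $\mathbb R^d$. Let $\Pi$ be the orthogonal projection onto $V$, and set
$$\mu_\omega=\frac s{\sqrt N}\,\Pi\omega\qquad(\omega\in\mathcal C).$$
By (C1), $\omega-\Pi\omega$ is the same for all codewords. So the $\mu_\omega$ have a common norm, which is at most $s$, and $\mu_\omega-\mu_{\omega'}=s(\omega-\omega')/\sqrt N$.

By (C1) and (C2), distinct codewords differ in more than $\alpha N$ places. Using (3) and $n\le c_1d/\gamma^4$, we get
$$\|\mu_\omega-\mu_{\omega'}\|>2s\sqrt\alpha\ge6\gamma\qquad(\omega\ne\omega').\tag{4}$$

**The outliers.** For a probe $f$, let $w_f=s\sqrt N\,\Pi f$. By (3), every codeword satisfies $\|w_f-\mu_\omega\|\le17s\sqrt N\le R/4$. Define $\rho_f>0$ by
$$\rho_f^2=R^2-\min_{\omega'\in\mathcal C}\|w_f-\mu_{\omega'}\|^2\ \ge\ \tfrac{15}{16}R^2 .$$
Let $D_0$ be the law of $x=w_f+\rho_f\Theta$. Here $f\sim\Lambda$, and $\Theta$ is independent and uniform on the unit sphere of $V^\perp\subseteq\mathbb R^d$. Because the centers have equal norms,
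$$\|x-\mu_\omega\|^2-R^2=2s^2\max_{\omega'\in\mathcal C}\langle f,\omega'-\omega\rangle\in[0,64s^2].\tag{5}$$
This quantity is zero exactly when $f$ supports $\omega$.

Let $U_\omega$ be uniform on the sphere of radius $R$ around $\mu_\omega$, and set
$$D_\omega=(1-\zeta)D_0+\zeta U_\omega .$$
By (5), $D_\omega$ satisfies (S1) for $\mu_\omega$. It lies in the claimed shell, since $32s^2/R\le1/\sqrt n$ by (3).

**Shallow caps.** We claim that for every unit $v_1\in V$ and $0\le h\le h_0$,
$$\Lambda\{f\text{ supports }\omega,\ \langle w_f-\mu_\omega,v_1\rangle\ge h\}\ge\frac\alpha6e^{-h^2/\sigma_o^2}.\tag{6}$$
The inner product equals $s\cdot\mathrm{sc}(f)$. So (1) proves (6) for $h\le s/(2\log N)$, which covers case (i).

In case (ii), every larger $h$ satisfies
$$h^2/\sigma_o^2\ge\frac{d^{\theta/2}}{2560K^2\log^2d}.$$
Since $L\le d^{\theta/4}$, this exceeds $\log(3kN2^L)$ for large $d$. Thus (2) proves (6) in the remaining range.

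Now take any unit $v\in\mathbb R^d$ and $0\le h\le\min(h_0,R/4)$. Write $v=a_1v_1+a_2v_2$ with unit vectors $v_1\in V$ and $v_2\in V^\perp$, where $a_1,a_2\ge0$ and $a_1^2+a_2^2=1$. The point $x$ lies in $\mathrm{Cap}_{\mu_\omega}(v,h)$ whenever
$$f\text{ supports }\omega,\qquad\langle w_f-\mu_\omega,v_1\rangle\ge a_1h,\qquad\rho_f\langle\Theta,v_2\rangle\ge a_2h .$$
We have $a_2h/\rho_f\le1/3$ and $144\le\dim V^\perp\le d$. Given $f$, Lemma 4 shows that the last event has probability at least $c_0e^{-0.8a_2^2h^2/\sigma_o^2}$. Multiplying by (6), applied at depth $a_1h$, gives
$$D_0(\mathrm{Cap}_{\mu_\omega}(v,h))\ge\frac{c_0\alpha}6e^{-h^2/\sigma_o^2}.\tag{7}$$

**Deep caps.** For $h_0<h\le R/4$, Lemma 4 gives
$$\zeta\,U_\omega(\mathrm{Cap}_{\mu_\omega}(v,h))\ge\zeta c_0e^{-3h^2/(4\sigma_o^2)}\ge\frac{c_0}{10}e^{-h^2/\sigma_o^2}.$$
Since $1-\zeta\ge0.9$, this and (7) show that $D_\omega$ is $\beta_0$-surrounding for $\mu_\omega$, with the absolute constant $\beta_0=c_0\alpha/10$.

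**The center cannot be identified.** Draw $\omega$ uniformly from $\mathcal C$, and run the learner on $(\mathcal N(\mu_\omega,I),D_\omega)$. Let $\hat\omega$ index the candidate nearest to the center of its output ball. By Lemma 5 and (4), $\hat\omega=\omega$ whenever $\mathrm{FNR}\le1/2$ and $\mathrm{FPR}<1$.

Replacing $D_\omega$ by $D_0$ changes the law of the data by at most $n'\zeta\le1/10$ in total variation. After this replacement, the outliers are independent of $\omega$ and of the Gaussian examples. The mutual information between $\omega$ and the data is then at most
$$n\max_\omega\mathrm{KL}\big(\mathcal N(\mu_\omega,I)\,\|\,\mathcal N(0,I)\big)\le ns^2/2=N/40 .$$
For large $N$, Fano's inequality bounds the probability of $\hat\omega=\omega$ by
$$\frac{N/40+\log2}{(N/2)\log2}\le\frac1{10}.$$
In the original experiment this probability is therefore at most $1/5$. Some fixed $\omega$ attains this bound, which proves the proposition. ∎

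For the remark in Section 4.2, use $D_0$ itself. By (5) and (7), it satisfies (S1) and the $h=0$ case of (S2) for every $\mu_\omega$. The Fano argument then applies for every $n'$.

## B The Upper Bounds

We use two standard facts.

- **Uniform convergence.** The caps of a fixed sphere have VC dimension at most $d+1$. So there is an absolute $C_0'$ such that, if $n'\ge C_0'd/q^2$, then with probability at least $0.98$ every cap of mass at least $q$ contains at least $qn'/2$ outliers.
- **Gaussian concentration.** If $F$ is $\ell$-Lipschitz and $g\sim\mathcal N(0,I)$, then $\Pr[F(g)>\mathbb EF(g)+a]\le e^{-a^2/(2\ell^2)}$.

Also, $G\subseteq B(\mu,\sqrt d+\gamma)$ implies $\mathrm{FPR}(G)\le\epsilon_\tau$, because an attack moves a point by at most $\epsilon\sqrt d$.

### B.1 Learning an Approximate Center

**Lemma 8.** *Assume (S2) at $h=0$, $d\ge10$ and $n'\ge C_0'd/\beta^2$. Put*
$$\Delta^2=\frac{4t}\beta+\frac{5000R^2}{nt}.$$
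*With probability at least $0.96$, the output of Algorithm 1 has $\operatorname{tr}\Gamma\le25R^2/t$, and the error $\psi=u-\mu$ satisfies*
$$\|\psi\|\le\Delta,\qquad\psi^\top\Gamma\psi\le\Delta^2,\qquad2|\langle z,\psi\rangle|\le z^\top\Gamma z+\Delta^2\quad\text{for all }z.\tag{8}$$

*Proof.* Let $\xi=\bar x-\mu\sim\mathcal N(0,I/n)$, and define
$$\Sigma^*=\frac1{n'}\sum_{i:\ \|\tilde x_i-\mu\|\le5R}(\tilde x_i-\mu)(\tilde x_i-\mu)^\top .$$
This matrix is independent of $\xi$ and has trace at most $25R^2$. By uniform convergence, Gaussian concentration and Markov's inequality, the following hold together with probability at least $0.96$:

- every hemisphere $\mathrm{Cap}_\mu(v,0)$ contains at least $\beta n'/2$ outliers;
- $\|\xi\|\le2R$;
- $\xi^\top\Sigma^*\xi\le2500R^2/n$.

On this event, $S$ contains every outlier on the sphere and none farther than $5R$ from $\mu$. Centering at the mean minimizes the second-moment matrix, so $\Sigma\preceq\Sigma^*$. This gives the trace bound.

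Take a unit $v$, with its sign chosen so that $\langle\mu-m,v\rangle\ge0$. Each outlier in $\mathrm{Cap}_\mu(v,0)$ has $\langle\tilde x_i-m,v\rangle\ge\langle\mu-m,v\rangle$. Hence
$$v^\top\Sigma v\ge\tfrac\beta2\langle\mu-m,v\rangle^2 .$$
This holds in every direction, so $m-\mu=\Sigma^{1/2}y_0$ for some $y_0$ with $\|y_0\|^2\le2/\beta$. Therefore
$$\psi=(I+\Gamma)^{-1}(m-\mu+\Gamma\xi)=\Gamma^{1/2}(I+\Gamma)^{-1}y,\qquad y=\sqrt t\,y_0+\Gamma^{1/2}\xi .$$
We have $\|y\|^2\le2t\|y_0\|^2+2\xi^\top\Sigma\xi/t\le\Delta^2$.

The matrices $\Gamma^{1/2}(I+\Gamma)^{-1}$, $\Gamma(I+\Gamma)^{-1}$ and $(I+\Gamma)^{-1}$ all have operator norm at most $1$. The first two give the first two bounds in (8). The third gives $|\langle z,\psi\rangle|\le\Delta\|\Gamma^{1/2}z\|$, which implies the last bound. ∎

### B.2 Learning a Ball: Proposition 3(a) and (b)

Take $t=R/\sqrt n$. Then $\Delta^2\le C_1\sqrt{d/n}$, where $C_1=K(4/\beta+5000)$.

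**Part (a).** If $n\ge256C_1^2d/\gamma^4$, Lemma 8 gives $\|u-\mu\|\le\gamma/4$. The ball $G=B(u,\sqrt d+\gamma/2)$ then satisfies
$$B(\mu,\sqrt d+\gamma/4)\subseteq G\subseteq B(\mu,\sqrt d+\gamma).$$
So $\mathrm{FNR}(G)\le e^{-\gamma^2/32}$ and $\mathrm{FPR}(G)\le\epsilon_\tau$.

**Part (b).** We have $\Delta^2\le C_1\sqrt d$ and $d\ge C^2$, so $2\Delta\le R/4$ when $C$ is large. By (S2), every cap of depth $2\Delta$ has mass at least $q=\beta e^{-4\Delta^2}$. For large $C$ we have $n'\ge C_0'd/q^2$. So with probability at least $0.94$, every such cap contains an outlier and $\mu\in B(u,\Delta)$.

Let $\hat\mu$ maximize $p\mapsto\min_i\|\tilde x_i-p\|$ over $B(u,\Delta)$. By (S1), the value at $\mu$ is at least $R$. Any other $p\in B(u,\Delta)$ has $a=\|p-\mu\|\in(0,2\Delta]$. An outlier $\tilde x_i\in\mathrm{Cap}_\mu((p-\mu)/a,2\Delta)$ then satisfies
$$\|\tilde x_i-p\|^2\le R^2-4\Delta a+a^2<R^2 .$$
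Thus $\hat\mu=\mu$, and $B(\hat\mu,\sqrt d+\gamma/2)$ has the required error rates. ∎

### B.3 Learning an Ellipsoid: Proposition 3(c)

Let $b=\gamma\sqrt d$ and $t=\beta b/400$. When $C$ is large, $\gamma\ge C$ implies $5000R^2/t\le b/100$. For every $n\ge1$, Lemma 8 then gives $\Delta^2\le b/50$ and $\operatorname{tr}\Gamma\le b/20000$. Output
$$G=\{x:\ (x-u)^\top(I+\Gamma)(x-u)\le d+b\}.$$

**False positives.** Let $x\in G$ and $z=x-u$. By (8),
$$\|x-\mu\|^2=\|z+\psi\|^2\le\|z\|^2+z^\top\Gamma z+2\Delta^2\le d+2b\le(\sqrt d+\gamma)^2 .$$
Hence $\mathrm{FPR}(G)\le\epsilon_\tau$.

**False negatives.** Let $x=\mu+g$ with a fresh $g\sim\mathcal N(0,I)$, so that $x-u=g-\psi$. By (8),
$$(g-\psi)^\top(I+\Gamma)(g-\psi)\le\|g\|^2+3g^\top\Gamma g+4\Delta^2 .\tag{9}$$
Except with probability $e^{-\gamma^2/72}$, we have $\|g\|\le\sqrt d+\gamma/6$, and hence $\|g\|^2\le d+b/2$.

The function $\|\Gamma^{1/2}g\|$ has mean and Lipschitz constant at most $\sqrt{\operatorname{tr}\Gamma}\le\sqrt b/12$. Using $\operatorname{tr}\Gamma\le25R^2/t$, we get
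$$\Pr\big[g^\top\Gamma g>b/9\big]\le\exp\Big(-\frac b{32\operatorname{tr}\Gamma}\Big)\le\exp\Big(-\frac{\beta\gamma^2}{320000K^2}\Big).$$
Outside these two events, the right side of (9) is at most $d+b/2+b/3+2b/25<d+b$, so $x$ is accepted. Therefore $\mathrm{FNR}(G)\le e^{-c\gamma^2}$ for $\gamma\ge C$. ∎
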